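\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\textbf{The number of variables an escape rate model needs to reproduce the hazard of the noisy leaky integrate-and-fire neuron}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuronal variability is usually modeled either by white noise in the membrane potential or by random firing at a rate set by a few deterministic variables. For a constant stimulus the first description reduces exactly to the second, and the time since the last spike is the only variable needed. We determine the cost of this reduction for the noisy leaky integrate-and-fire neuron when the stimulus is an arbitrary function of time with values in a fixed bounded interval. No escape rate model governed by finitely many locally Lipschitz differential equations is then exact. The least number of variables that reproduces the hazard function within $\eps$, for all such stimuli and at all ages, is asymptotic to $\pi^{-2}\log^2(1/\eps)$ as $\eps\to0$. The constant does not depend on the noise intensity, the reset or the range of the stimulus. It is attained by an explicit model which is bilinear after a transient. The same model approximates in total variation the spike trains of finite networks with bounded inputs, on bounded time intervals.
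\end{abstract}

\section{Introduction}

Two descriptions of neuronal noise are in common use \cite{GK}. In the noisy leaky integrate-and-fire (NLIF) model the potential diffuses until it meets a threshold, and its density obeys a Fokker-Planck (FP) equation. In an escape rate model the state moves deterministically between spikes, and a spike occurs with an intensity that depends on this state. The density then obeys an age-structured (AS) system. The first description has biophysical parameters. The second has an explicit likelihood and simple population equations. One would like to pass from the first to the second.

Dumont, Henry and Tarniceriu \cite{DHT} gave exact integral transforms between the two systems for a constant stimulus. They left open the case of a time-dependent stimulus, which is the one needed for interconnected neurons. In \cite{DHT2} they showed that an AS system still holds in that case. Its hazard, however, is defined by solving an FP equation along the whole stimulus received since the last spike, so the diffusion has not been eliminated.

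The question of eliminating it goes back to Plesser and Gerstner \cite{PG}, who proposed hazards depending on the noise-free potential and its derivative; see also \cite{CG}. Schwalger \cite{Sch}, working with colored noise, formulated it in general terms: find a link function of the age and of finitely many variables, each obeying an ordinary differential equation, that works for an arbitrary stimulus. These approximations were assessed by simulation, as were the low-dimensional population models obtained from spectral expansions \cite{MDG,PGS}. To our knowledge, it was not known for the NLIF neuron whether a finite model can be exact, or how its accuracy depends on its size.

We answer both questions for stimuli with values in a bounded interval. No finite model is exact. If $N(\eps)$ is the least number of variables that gives the hazard within $\eps$ for all such stimuli and at all ages, then
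\begin{equation}\label{main}
N(\eps)=\Big(\frac1{\pi^2}+o(1)\Big)\log^2\frac1\eps\qquad(\eps\to0).
\end{equation}
Equivalently, the best error with $N$ variables is $\exp(-(\pi+o(1))\sqrt N)$.

The order of magnitude has linear precedents. The linear response of the NLIF neuron decays like the inverse square root of the frequency \cite{BCFA}, and rational functions approximate a square root at a root-exponential rate \cite{New,Sta}. Related facts are the compression of the heat kernel by sums of exponentials \cite{JGW}, the eigenvalue asymptotics of Hankel matrices \cite{Wid}, and lower bounds for finite-state prediction of fractional noise \cite{Song}. In our problem the stimulus acts nonlinearly and is not small, the competing models are nonlinear, and the hazard is conditioned on an event whose probability tends to zero with the age. We borrow several ideas. The linearly tapered distribution of degrees of freedom over scales comes from rational approximation \cite{Sta,TNW}. Projection of controlled FP equations is a standard method of model reduction \cite{BBHS}, and the squaring of its output error is the duality argument of Aubin and Nitsche. The use of the Borsuk-Ulam theorem against nonlinear approximation follows \cite{DHM}.

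Section 2 defines the two models and the quantity $N(\eps)$. Section 3 collects the properties of the Chapman-Kolmogorov equations on an inter-spike interval that we need. Section 4 contains the two halves of (\ref{main}) and the consequence for networks. We close with the questions that remain open.

\section{Two expressions of noise under a time-dependent stimulus}

\subsection{Extrinsic noise. The first passage hazard}

Fix $\sigma>0$, $v_r<1$ and $\mu_-<\mu_+$. Let $\cM$ be the set of all Borel functions $\mu:[0,\infty)\to[\mu_-,\mu_+]$. We put the origin of time at the last spike, so that time is the age $a$. The NLIF potential solves
\[
\mathrm dv=(\mu(a)-v)\dd a+\sigma\dd W_a,\qquad v(0)=v_r,
\]
until the first age $T$ at which it reaches the threshold $1$. The neuron then fires and is reset to $v_r$. The survivor function, the inter-spike interval (ISI) density and the hazard are
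\[
\cP(a)=\mathbb P(T>a),\qquad f(a)=-\cP'(a),\qquad S_\mu(a)=\frac{f(a)}{\cP(a)}.
\]

\subsection{Intrinsic noise. Escape rate models with $N$ variables}

An \emph{escape rate model with $N$ variables} is a system
\begin{equation}\label{escape}
z'(a)=F(a,z(a),\mu(a)),\qquad z(0)=z_0\in\R^N,\qquad \hat S_\mu(a)=\Psi(a,z(a),\mu(a)).
\end{equation}
We require that $F$ be continuous and Lipschitz in $z$ on compact sets, and that the solution exist at all ages for every $\mu\in\cM$. The link $\Psi$ is any nonnegative, locally bounded Borel function. The neuron fires with intensity $\hat S_\mu$, and a spike resets $(a,z)$ to $(0,z_0)$. For a stimulus given in absolute time $t$, the associated AS system is
\begin{align*}
\partial_tn+\partial_an+\Psi(a,z,\mu(t))\,n&=0,& n(t,0)&=\int_0^\infty\Psi(a,z,\mu(t))\,n\dd a,\\
\partial_tz+\partial_az&=F(a,z,\mu(t)),& z(t,0)&=z_0.
\end{align*}

The age is not counted among the variables. Thus one constant stimulus is handled exactly with $N=0$, as in \cite{DHT}, and the models of \cite{PG} have $N=1$.

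We denote by $N(\eps)$ the least $N$ for which a single model (\ref{escape}) satisfies
\[
\|\hat S_\mu-S_\mu\|_{L^\infty(0,\infty)}\le\eps\qquad\text{for every }\mu\in\cM.
\]
We define $N_{\rm ISI}(\eps)$ in the same way, with the total variation distance between the two ISI laws in place of the distance between the hazards.

\section{Chapman-Kolmogorov equations on an inter-spike interval}

Put $X=\sqrt2(1-v)/\sigma$ and $u=\sqrt2(1-\mu)/\sigma$. After a change of sign of $W$,
\[
\mathrm dX=(u(t)-X)\dd t+\sqrt2\dd W_t,\qquad X_0=x_r>0,
\]
and $T$ is the hitting time of $0$. The input $u$ ranges over a fixed interval, contained in $[-M,M]$. From now on $r,s,t$ denote ages. The positive constants $c,C$ may depend on $\sigma,v_r,\mu_\pm$ and on auxiliary parameters that have been fixed. They never depend on the stimulus or on the ages.

\subsection{The forward equation}

Let $H=L^2((0,\infty),e^{x^2/2}\mathrm dx)$, with norm $\|\cdot\|$. The operator $Aw=-(w'+xw)'$, with $w(0)=0$, is self-adjoint in $H$. Its eigenvalues are $\lambda_k=2k+1$, $k\ge0$, and its normalized eigenfunctions are the odd Hermite functions
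\[
e_k(x)=c_k\,Y(\lambda_k,x)\,e^{-x^2/2},\qquad c_k^2=\sqrt{\tfrac2\pi}\,\frac{(2k+1)!!}{(2k)!!}\le C\lambda_k^{1/2}.
\]
Here $Y(\lambda,\cdot)$ solves $Y''-xY'+\lambda Y=0$ with $Y(0)=0$ and $Y'(0)=1$. It is an entire function of $\lambda$.

Let $H_\alpha$ be the domain of $A^\alpha$, with norm $\|w\|_\alpha=\|A^\alpha w\|$. An integration by parts gives $\|w'\|^2=\|w\|_{1/2}^2+\|w\|^2$. The mass and the flux at the threshold,
\[
\cI w=\int_0^\infty w\dd x,\qquad \cJ w=w'(0)=\sum_kc_k\langle w,e_k\rangle,
\]
are bounded functionals on $H$ and on $H_{7/8}$ respectively.

Densities of the process killed at $0$ obey $\partial_tw=\cL(t)w$, where $\cL(t)=-A-u(t)\partial_x$. We write $U(t,s)$ for the evolution operator. Duhamel's formula and the Gronwall lemma for weakly singular kernels \cite[Section 7.1]{Hen} give
\begin{equation}\label{smooth}
\|U(t,s)w\|_\alpha\le C(t-s)^{-\alpha}\|w\|,\qquad 0\le\alpha\le\tfrac78,\quad 0<t-s\le3.
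\end{equation}
Moreover $\partial_t\,\cI U(t,s)w=-\cJ U(t,s)w$.

As in \cite{DHT}, $\varphi(t)$ denotes the density of the killed process started at the reset. It lies below the Gaussian density of the free process, whose variance is less than $1$. Hence $\varphi(t)\in H$ for $t>0$, and $\|\varphi(1/2)\|\le C$. We have $\cP=\cI\varphi$ and $f=\cJ\varphi$.

\subsection{Markov property and the flux at the threshold}

Put $\tau=t-s$ and
\[
m(t,s)=\int_s^te^{-(t-r)}u(r)\dd r,\qquad \nu(\tau)=1-e^{-2\tau}.
\]
Note that $|m(t,s)|\le M\tau$. The free process started from $x$ at age $s$ is Gaussian at age $t$, with mean $e^{-\tau}x+m(t,s)$ and variance $\nu(\tau)$. Its density when it starts from the reset is denoted by $G_t$. The mean $\bar x(t)$ of $G_t$ solves $\bar x'=u-\bar x$, $\bar x(0)=x_r$; it is the noise-free potential in the new units.

Let $\tilde A$ be the operator $A$ on the whole line, and let $\mathcal T_b$ be translation by $b$. The free evolution is $\tilde U(t,s)=\mathcal T_{m(t,s)}e^{-\tau\tilde A}$. Since $e^{-\tau\tilde A}\mathcal T_b=\mathcal T_{e^{-\tau}b}e^{-\tau\tilde A}$, we have in $L^2(\R,e^{x^2/2}\mathrm dx)$
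\begin{equation}\label{free}
\tilde U(t,s)=e^{-\tau\tilde A/3}\,\tilde K\,e^{-\tau\tilde A/3},\qquad \|\tilde K\|\le C,\qquad 0<\tau\le3.
\end{equation}
Indeed, $\tilde K=\mathcal T_{e^{\tau/3}m}e^{-\tau\tilde A/3}$ is the free evolution over a time $\tau/3$ under a constant input of size at most $C$, so it is bounded by the energy inequality.

For a function on the line put $\cO w(x)=w(x)-w(-x)$, $x>0$. Decompose the free process according to the age at which it first hits $0$, and apply $\cO$. The strong Markov property gives
\begin{equation}\label{rep}
\varphi(t)=\cO\tilde U(t,s)\varphi(s)-\int_s^tf(r)\,\Gamma(t,r)\dd r.
\end{equation}
Here $\varphi(s)$ is extended by zero, the first term is $\cO G_t$ when $s=0$, and $\Gamma(t,r)$ is the image under $\cO$ of the Gaussian density with mean $m(t,r)$ and variance $\nu(t-r)$. Since $Y(\lambda_k,\cdot)$ is an eigenfunction of the Ornstein-Uhlenbeck semigroup,
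\begin{equation}\label{coef}
\langle\Gamma(t,r),e_k\rangle=c_k\,e^{-\lambda_k(t-r)}\,Y\big(\lambda_k,e^{t-r}m(t,r)\big).
\end{equation}

We have $|\partial_x\Gamma(t,r)|\le C(t-r)^{-1/2}$ for $t-r\le3$. So we may differentiate (\ref{rep}) at $x=0$, and we obtain a Volterra equation of the classical kind \cite{BNR}:
\begin{equation}\label{volterra}
f(t)+\int_0^t\cK\big(t-r,m(t,r)\big)f(r)\dd r=\cK(t,\bar x(t)),\qquad
\cK(\tau,m)=\sqrt{\tfrac2\pi}\,\frac{m\,e^{-m^2/2\nu(\tau)}}{\nu(\tau)^{3/2}}.
\end{equation}
On $[0,3]$ the kernel is $O((t-r)^{-1/2})$ and the right side is bounded. Hence $f\le C$ there.

The coefficients (\ref{coef}) are values of a holomorphic function of the eigenvalue. The following bound on this function is the source of the compression.

\begin{lemma}\label{sector}
Fix $\vartheta<\pi/2$. If $|\arg\lambda|<\vartheta$, $0<\tau\le3$ and $|x|\le e^3M\tau$, then
\[
|e^{-\lambda\tau}|\Big((1+|\lambda|)\,|Y(\lambda,x)|+|Y'(\lambda,x)|\Big)\le C(1+|\lambda|\tau)^{-2}.
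\]
\end{lemma}

\begin{proof}
Gronwall's lemma applied to $|Y'|+|\lambda|^{1/2}|Y|$ gives $|Y'(\lambda,x)|\le\exp(x^2/2+|x||\lambda|^{1/2})$. By integration, $|Y|$ is at most $|x|$ times the same quantity. The left side is therefore at most $C(1+|\lambda|\tau)\exp(-|\lambda|\tau\cos\vartheta+C\tau|\lambda|^{1/2})$. Finally, $C\tau|\lambda|^{1/2}\le\frac12|\lambda|\tau\cos\vartheta+C'$.
\end{proof}

\subsection{The backward equation and loss of memory}

Let $\psi_{s,t}(x)$ be the probability that the process started from $x$ at age $s$ survives until age $t$. It solves the backward equation and increases with $x$. We use it to show that a surviving neuron forgets its past, uniformly in the stimulus. Put
\[
\bar\varphi(t)=\varphi(t)/\cP(t),\qquad \Pi_tw=w-(\cI w)\,\bar\varphi(t).
\]

\begin{lemma}\label{memory}
There are $\kappa,\gamma>0$ such that, for every stimulus in $\cM$:
\begin{enumerate}
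\item[(a)] $\cP(t)\ge ce^{-\kappa(t-s)}\cP(s)$ for $0\le s\le t$;
\item[(b)] $\|\bar\varphi(t)\|_{7/8}\le C$ for $t\ge1$, and $S_\mu(t)\le C$ for $t>0$;
\item[(c)] $\|\Pi_tU(t,s)w\|\le Ce^{-\gamma(t-s)}\dfrac{\cP(t)}{\cP(s)}\|w\|$ for $1\le s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Monotonicity.} We use the Holley-Preston inequality \cite{Pre}: if two probability densities on $\R^n$ satisfy $\rho_1(y\wedge y')\rho_2(y\vee y')\ge\rho_1(y)\rho_2(y')$, then $\rho_2$ stochastically dominates $\rho_1$. The density of the free process on a finite time grid is log-supermodular, jointly in its values and its starting point. So the law of the process conditioned to stay above a barrier on the grid increases with the starting point and with the barrier. Refining the grid, we get the same statement in continuous time for smooth barriers. It has two consequences.

First, $\bar\varphi(s)$ dominates $G_s$. Thus for each $x_0>0$ and all $t\ge s\ge1$,
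\begin{equation}\label{m1}
\frac{\cP(t)}{\cP(s)}=\int_0^\infty\psi_{s,t}\,\bar\varphi(s)\dd x\ge c(x_0)\,\psi_{s,t}(x_0).
\end{equation}
Second, let $\ell_x$ be the law of $X_t$ given $X_s=x$ and survival until $t$. For $x'>x$, the free paths from $x'$ and $x$ differ by $(x'-x)e^{-(r-s)}$ at age $r$. Survival of the first path is therefore a lower barrier for the second. Hence $\ell_{x'}$ lies, in stochastic order, between $\ell_x$ and its translate by $(x'-x)e^{-(t-s)}$. For every $1$-Lipschitz $h$, the function $\bar h(x)=\int h\dd\ell_x$ thus satisfies
\begin{equation}\label{m2}
|\bar h(x)-\bar h(x')|\le e^{-(t-s)}|x-x'|.
\end{equation}

\emph{Survival.} By comparison with $u\equiv-M$, there is $\kappa>0$ such that from any $x\ge1$ the process survives a unit time and ends in $[1,\infty)$ with probability at least $e^{-\kappa}$. Take $x_0=\kappa+M+1$. Started from $x_0$ at age $s$, the process is alive and above $x_0$ at age $r$ with probability at least $ce^{-\kappa(r-s)}$. For $r-s\le2$ this follows from the same comparison. Otherwise we use unit steps followed by one last step of duration between $1$ and $2$. Consequently
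\[
\psi_{r,t}(x_0)\le Ce^{\kappa(r-s)}\psi_{s,t}(x_0),\qquad s\le r\le t.
\]
The case $r=t$, together with (\ref{m1}) and $\cP(1)\ge c$, proves (a).

Start now from $x>x_0$, and let $\theta$ be the minimum of $t$ and the hitting time of $x_0$. By the choice of $x_0$, $\exp(X_r+\kappa(r-s))$ is a supermartingale until $\theta$. So $\psi_{s,t}(x)=\E\,\psi_{\theta,t}(x_0)\le Ce^x\psi_{s,t}(x_0)$. By monotonicity in $x$ and (\ref{m1}),
\begin{equation}\label{harnack}
\psi_{s,t}(x)\le Ce^x\,\cP(t)/\cP(s),\qquad x>0,\quad 1\le s\le t.
\end{equation}

\emph{Bounds in $H$.} Let $w(t)=U(t,s)w$ with $s\ge1$. By (\ref{harnack}), $\|w(t)\|_{L^1}\le C\|w\|\cP(t)/\cP(s)$. The embedding of $H_{1/2}$ in $H$ is compact, so the energy inequality and Ehrling's lemma give
\[
\frac{\mathrm d}{\mathrm dt}\|w(t)\|^2\le-\|w(t)\|_{1/2}^2+C\|w(t)\|^2\le-(2\kappa+1)\|w(t)\|^2+C\|w(t)\|_{L^1}^2.
\]
Integrating and using (a), we find $\|U(t,s)w\|\le C\|w\|\cP(t)/\cP(s)$. With (\ref{smooth}), (a) and the bound on $f$ in $[0,3]$, this proves (b).

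\emph{Contraction.} Put $\Xi(t,s)=\frac{\cP(s)}{\cP(t)}\Pi_tU(t,s)$. These operators are uniformly bounded on $H$, and from $H$ to $H_{1/2}$ when $t-s\ge1$. For $1$-Lipschitz $h$,
\[
\int h\;\Xi(t,s)w\dd x=\frac{\cP(s)^2}{\cP(t)^2}\iint w(x)\,\bar\varphi(s,x')\,\psi_{s,t}(x)\psi_{s,t}(x')\big(\bar h(x)-\bar h(x')\big)\dd x\dd x'.
\]
By (\ref{m2}), (\ref{harnack}) and (b), this is at most $Ce^{-(t-s)}\|w\|$. The supremum over $h$ defines a continuous norm on the subspace of $H$ of zero mass. Ehrling's lemma then gives $\|\Xi(t,s)\|\le1/2$ as soon as $t-s$ exceeds a constant. Since $\Pi_tU(t,r)\varphi(r)=0$, we have $\Xi(t,r)\Xi(r,s)=\Xi(t,s)$, and (c) follows by iteration.
\end{proof}

\section{Quantitative links between the FP and AS systems}

We first construct a model of the size announced in (\ref{main}). We then show that no smaller model exists, to leading order.

\subsection{From diffusive noise to a finite escape rate model}

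\begin{theorem}\label{upper}
Let $\delta>0$. For every sufficiently small $\eps$ there is an escape rate model with at most $(1+\delta)\pi^{-2}\log^2(1/\eps)$ variables such that
\[
|\hat S_\mu(a)-S_\mu(a)|\le\eps\qquad\text{for all }\mu\in\cM\text{ and all }a>0.
\]
\end{theorem}

\begin{remark}
One variable of the model is the noise-free potential. For $a\ge1$ the others obey a bilinear system $z'=(A_0+\mu(a)A_1)z$ with constant matrices. The hazard is then a quotient of two linear forms in $z$, truncated to a bounded interval.
\end{remark}

\begin{proof}
Let $L$ be large and $\eta=e^{-L/2}$. Constants may depend on $\delta$, but not on $L$. We project the forward equation on a space that captures both the density and the flux functional to order $\eta$, up to powers of $L$. The error in the hazard will be the product of these two errors.

\medskip\noindent\emph{Step 1. Approximation on one scale.}
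We claim that there are $\vartheta<\pi/2$ and $\ell>0$ with the following property. For every $D>0$ there is a space $\mathcal R_D$ of real functions on $[0,\ell]$ such that
\begin{equation}\label{band}
\dim\mathcal R_D\le(1+\delta)\frac{2\ell D}{\pi^2}+C,\qquad
\operatorname{dist}_{L^\infty(0,\ell)}(\Phi,\mathcal R_D)\le Ce^{-D}\sup_{|\operatorname{Im}\zeta|<\vartheta}|e^{-\zeta^2}\Phi(\zeta)|
\end{equation}
for all $\Phi$ holomorphic in this strip and real on the real axis.

Let $\phi(x)=\log\coth(\pi x/4\vartheta)$. This function decreases on $(0,\infty)$, and its integral is $\pi\vartheta/2$. Choose $\vartheta$ and $0<h_0<b_0$, and then $\ell$, so that
\[
I:=2\int_{h_0}^{b_0}\phi\dd x\ge\frac{\pi^2}{2\sqrt{1+\delta}},\qquad \ell+2b_0\le\ell\sqrt{1+\delta}.
\]
Put $h=\min(h_0,I/D)$, and let the $\zeta_i$ be the points of $h\mathbb Z\cap[-b_0,\ell+b_0]$. Their number obeys the first bound in (\ref{band}).

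The map $\zeta\mapsto\tanh(\pi\zeta/4\vartheta)$ sends the strip onto the unit disc. In the variable $\zeta$, the Blaschke product with zeros $\zeta_i$ is $\mathcal B(\zeta)=\prod_i\tanh(\pi(\zeta-\zeta_i)/4\vartheta)$. For $\zeta\in[0,\ell]$, the $i$th node on either side is within distance $ih$, so
\[
-\log|\mathcal B(\zeta)|\ge2\sum_{1\le i\le b_0/h}\phi(ih)\ge I/h\ge D.
\]
In the Hardy space of the disc, project $e^{-\zeta^2}\Phi$ on the span of the reproducing kernels at the nodes. The coefficients are real. The remainder is $\mathcal B$ times a function whose Hardy norm is at most $\sup|e^{-\zeta^2}\Phi|$. Evaluation at the points of $[0,\ell]$ is uniformly bounded in that norm. So (\ref{band}) holds with $\mathcal R_D$ equal to $e^{\zeta^2}$ times the real span of the kernels.

\medskip\noindent\emph{Step 2. The reduced space.}
For $j\ge0$ put $\Lambda_j=e^{j\ell}$ and $D_j=L/2-j\ell/4$. The $j$th band $\mathcal H_j$ is the span of the $e_k$ with $\Lambda_j\le\lambda_k<\Lambda_{j+1}$. We define $\cV_j=\mathcal H_j$ if $\Lambda_j\le L^{3/2}$, and $\cV_j=\{0\}$ if $D_j\le0$. In the remaining bands,
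\[
\cV_j=\Big\{\sum_{\Lambda_j\le\lambda_k<\Lambda_{j+1}}c_k\,\Phi\big(\log(\lambda_k/\Lambda_j)\big)\,e_k:\ \Phi\in\mathcal R_{D_j}\Big\}.
\]
Let $\cV=\bigoplus_j\cV_j$, let $P$ be the orthogonal projection on $\cV$, and put $Q=1-P$. Both projections preserve every band. Only $O(L)$ of the spaces $\cV_j$ are nonzero. Since $\sum_{D_j>0}\ell D_j\le L^2/2+CL$,
\begin{equation}\label{dim}
\dim\cV\le(1+\delta)\pi^{-2}L^2+CL^{3/2}.
\end{equation}

Let $\alpha\in\{0,1\}$ and $\tau>0$. Suppose that $\Phi$ is holomorphic in $|\arg\lambda|<\vartheta$, real on the positive axis, and bounded by $|\lambda|^{-\alpha}(1+|\lambda|\tau)^{-2}$. Then $[\Phi]:=\sum_kc_k\Phi(\lambda_k)e_k$ satisfies
\begin{equation}\label{key}
\|Q[\Phi]\|_\alpha\le C\omega(\tau),\qquad
\omega(\tau):=\sum_{j\ge0}\min(1,\eta\Lambda_j^{1/4})\frac{\Lambda_j^{3/4}}{(1+\Lambda_j\tau)^2}.
\end{equation}
To see this, note that $|\Phi(\Lambda_je^\zeta)|\le e^{3|\operatorname{Re}\zeta|}\Lambda_j^{-\alpha}(1+\Lambda_j\tau)^{-2}$. Apply (\ref{band}) in the intermediate bands, where $e^{-D_j}=\eta\Lambda_j^{1/4}$, and use the bound on $\Phi$ itself where $D_j\le0$. In each band the sum of the $c_k^2$ is at most $C\Lambda_j^{3/2}$. Summing over $j$ gives (\ref{key}). Moreover,
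\begin{equation}\label{intomega}
\int_0^\infty\omega\dd\tau=\sum_j\min(\Lambda_j^{-1/4},\eta)\le CL\eta.
\end{equation}

\medskip\noindent\emph{Step 3. The model.}
We first remove the singularity at the reset. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $g(t)=\chi(t)\,\cO G_t$ and $y=\varphi-g$. By (\ref{rep}), $y(0)=0$. Also $y'=\cL y+\mathfrak f$, where
\[
\mathfrak f(t,x)=\cL g-\partial_tg=-2\chi(t)u(t)\,(\partial_xG_t)(-x)-\chi'(t)\,\cO G_t(x).
\]
Both $g$ and $\mathfrak f$ are explicit functions of $(t,\bar x(t),u(t))$, and they vanish for $t\ge1$. The source $\mathfrak f$ is bounded in $H$ because $x_r>0$.

The model has the variables $\bar x\in\R$ and $z\in\cV$, and it reads
\begin{equation}\label{model}
\bar x'=u-\bar x,\qquad z'=P(\cL z+\mathfrak f),\qquad \hat\varphi=g+z,\qquad \hat S=\frac{\cJ\hat\varphi}{\cI\hat\varphi},
\end{equation}
with $\bar x(0)=x_r$ and $z(0)=0$. Two conventions put it in the form (\ref{escape}). In $g$ and $\mathfrak f$ we truncate $\bar x$ to the interval $|\bar x-x_re^{-t}|\le M(1-e^{-t})$. This changes no trajectory, and it makes the vector field continuous and locally Lipschitz in the state up to $t=0$. We also truncate $\hat S$ to $[0,\sup_{\mu,a}S_\mu(a)]$, and set it to $0$ where the quotient is undefined. Truncation can only reduce the error.

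The residual $R=Q(\cL z+\mathfrak f)$ lies in the range of $Q$, and $(z-y)'=\cL(z-y)-R$. Hence
\begin{equation}\label{duhamel}
\hat\varphi(t)=\varphi(t)-\int_0^tU(t,s)R(s)\dd s.
\end{equation}

\medskip\noindent\emph{Step 4. The density is close to $\cV$.}
For almost every $t$,
\begin{equation}\label{primal}
\|Qy(t)\|_1+\|Qy'(t)\|\le CL\eta\,\cP(t).
\end{equation}
We use (\ref{rep}) with $s=0$ if $t\le2$, and otherwise with the integer $s$ such that $1<t-s\le2$. This writes $y(t)$ as a free term minus $\int_s^tf(r)\Gamma(t,r)\dd r$.

The free term is $(1-\chi(t))\cO G_t$ in the first case and $\cO\tilde U(t,s)\varphi(s)$ in the second. In the first case it vanishes for $t\le1/2$, and afterwards $G_t=\tilde U(t,1/4)G_{1/4}$. By (\ref{free}) and Lemma \ref{memory}, the $k$th coefficients of the free term and of its time derivative are at most $C\cP(t)e^{-c\lambda_k}$. Since $Q$ annihilates the modes with $\lambda_k\le L^{3/2}$, the free term contributes at most $C\cP(t)e^{-cL^{3/2}}$.

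In the integral, $f(r)\le C\cP(t)$ by Lemma \ref{memory}. Put $\tau=t-r$. By (\ref{coef}), $\Gamma(t,r)=[\Phi_1]$ and $\partial_t\Gamma(t,r)=[\Phi_0]$, where
\[
\Phi_1=e^{-\lambda\tau}Y(\lambda,e^\tau m),\qquad
\Phi_0=e^{-\lambda\tau}\big(-\lambda Y(\lambda,e^\tau m)+e^\tau u(t)Y'(\lambda,e^\tau m)\big).
\]
Differentiating a coefficient of the integral produces no boundary term, because $Y(\lambda,0)=0$. By Lemma \ref{sector}, (\ref{key}) applies to $\Phi_\alpha$ with exponent $\alpha$, up to a constant factor. Now (\ref{intomega}) gives (\ref{primal}).

\medskip\noindent\emph{Step 5. The complement of $\cV$ is nearly invisible at the threshold.}
Let $w=Qw$ and $0<\tau=t-s\le2$. We claim that
\begin{align}
\|U(t,s)w\|&\le C\big(e^{-L^{3/2}\tau/3}+L\eta\big)\|w\|,\label{dual1}\\
|\cJ U(t,s)w|+|\cI U(t,s)w|&\le\omega_1(\tau)\|w\|,\qquad \int_0^2\omega_1\dd\tau\le CL\eta,\label{dual2}
\end{align}
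where $\omega_1$ depends neither on $s$ nor on the stimulus.

By density we may assume that $w$ lies in finitely many bands. Let $\tilde w(t)$ be the free evolution of its odd extension:
\[
\tilde w(t,x)=\sum_k\langle w,e_k\rangle\,e^{-\lambda_k\tau}\,e_k\big(x-m(t,s)\big).
\]
Put $b(t)=\tilde w(t,0)$, so that $b(s)=0$. Each of $b'(t)$ and $\partial_x\tilde w(t,0)$ has the form $\langle w,[\Phi]\rangle=\langle w,Q[\Phi]\rangle$. Here $\Phi$ is $e^{-\lambda\tau}$ times a combination of $\lambda Y$, $Y$ and $Y'$ at the point $-m$, with bounded coefficients. Lemma \ref{sector}, (\ref{key}) and (\ref{intomega}) give
\[
|b'(t)|+|\partial_x\tilde w(t,0)|\le C\omega(\tau)\|w\|,\qquad |b(t)|\le CL\eta\|w\|.
\]
Let $g_0(x)=e^{-x^2/2}$. The function $\tilde w-bg_0$ vanishes at $x=0$, equals $w$ at age $s$, and solves the forward equation with source $-(b'-bux)g_0$. Therefore
\[
U(t,s)w=\tilde w(t)-b(t)g_0+\int_s^tU(t,r)\big(b'(r)-b(r)u(r)x\big)g_0\dd r.
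\]
By (\ref{free}), $\|\tilde w(t)\|\le Ce^{-L^{3/2}\tau/3}\|w\|$, and (\ref{dual1}) follows. Applying $\cJ$ and (\ref{smooth}), we get
\[
|\cJ U(t,s)w|\le C\Big(\omega(\tau)+\int_0^\tau(\tau-r)^{-7/8}\omega(r)\dd r+L\eta\Big)\|w\|.
\]
The integral of the bracket over $(0,2)$ is at most $CL\eta$. The mass at $\tau=1$ is $O(L\eta\|w\|)$ by (\ref{dual1}), and its derivative is minus the flux. So the mass is $O(L\eta\|w\|)$ for all $\tau\le2$. This proves (\ref{dual2}).

\medskip\noindent\emph{Step 6. The residual stays small at all ages.}
Put $q(t)=\cI\hat\varphi(t)/\cP(t)$, with $q(0)=1$. For integers $n\ge0$ put $q_n=q(n)$ and
\[
d_n=\frac{\|\Pi_n\hat\varphi(n)\|}{\cP(n)},\qquad
\rho_n=\operatorname*{ess\,sup}_{[n,n+1]}\frac{\|R\|}{\cP(n)},\qquad
\Sigma_n=\sum_{i=0}^ne^{-\gamma(n-i)}\rho_i,
\]
with the convention $d_0=0$. By Lemma \ref{memory}(a), the values of $\cP$ at ages a bounded distance apart are comparable. We claim that
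\begin{align}
&\rho_0\le CL^{3/2}\eta,\qquad \rho_{n+1}\le C\big(L^{3/2}\eta|q_n|+L^{1/2}d_n\big),\label{loc}\\
&d_n\le CL^{-3/2}\Sigma_n,\qquad |q(t)-q_n|\le C\Sigma_n\quad(n\le t\le n+1).\label{glob}
\end{align}

To prove (\ref{loc}), put $Z=z-q_nPy$ on $[n,n+2]$. There $(1-q_n)\mathfrak f=0$, so
\begin{equation}\label{Z}
Z'=P\cL Z-q_nP\cL Qy,\qquad R=q_nQy'+Q\cL(Z-q_nQy).
\end{equation}
Let $K_n=(d_n+L\eta|q_n|)\cP(n)$. By (\ref{primal}), both $Z(n)$ and the source in the first equation have norm at most $CK_n$.

The restriction $A_\cV$ of $PA$ to $\cV$ is symmetric and preserves each $\cV_j$, where its spectrum lies in $[\Lambda_j,\Lambda_{j+1}]$. Hence $\|e^{-\tau A_\cV}w\|_{1/2}\le C\tau^{-1/2}\|w\|$. As in (\ref{smooth}), it follows that $\|Z\|_{1/2}\le CK_n$ on $[n+\frac12,n+2]$. On this interval we thus have $\|Z'+A_\cV Z\|\le CK_n$. For $t\in[n+1,n+2]$, Duhamel's formula from $t-\frac12$ bounds the component $Z_j$ in the $j$th band:
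\[
\Lambda_j\|Z_j(t)\|\le CK_n\Big(\Lambda_je^{-\Lambda_j/2}+\int_0^{1/2}\Lambda_je^{-\Lambda_j\tau}\dd\tau\Big)\le CK_n.
\]
There are $O(L)$ orthogonal components, so $\|Z(t)\|_1\le CL^{1/2}K_n$. When $n=0$ we have $Z(0)=0$, and the same argument from age $0$ gives this bound on all of $[0,2]$. The second equation in (\ref{Z}), with (\ref{primal}), now gives (\ref{loc}).

To prove (\ref{glob}), apply $\Pi_n$ to (\ref{duhamel}) at $t=n\ge1$. By (\ref{dual1}), the ages $s\ge n-1$ contribute at most $CL^{-3/2}\rho_{n-1}\cP(n)$. For $s\le t-1$ we factor $U(t,s)=U(t,s+1)U(s+1,s)$. Lemma \ref{memory}(c) and (\ref{dual1}) give
\begin{equation}\label{old}
\|\Pi_tU(t,s)R(s)\|\le CL\eta\,e^{-\gamma(t-s)}\frac{\cP(t)}{\cP(s)}\|R(s)\|.
\end{equation}
Since $L\eta\le L^{-3/2}$, the bound on $d_n$ follows. Next, for $n\ge1$ and $t\in[n,n+1]$,
\[
\hat\varphi(t)=q_n\varphi(t)+U(t,n)\Pi_n\hat\varphi(n)-\int_n^tU(t,s)R(s)\dd s.
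\]
Hence $|q(t)-q_n|\le C(d_n+\rho_n)\le C\Sigma_n$. For $n=0$ we use (\ref{duhamel}) directly. This proves (\ref{glob}).

Combining (\ref{loc}) and (\ref{glob}), we obtain
\[
\Sigma_{n+1}\le(e^{-\gamma}+C/L)\Sigma_n+CL^{3/2}\eta|q_n|,\qquad q_{n+1}\ge q_n-C\Sigma_n.
\]
Choose $C_1$ so large that $\Sigma_0\le C_1L^{3/2}\eta$ and $e^{-\gamma}C_1+C<C_1$. For all large $L$, induction on $n$ gives
\begin{equation}\label{induction}
q_n>0,\qquad \Sigma_n\le C_1L^{3/2}\eta\,q_n.
\end{equation}
Indeed, (\ref{induction}) at rank $n$ implies $q_{n+1}\ge(1-CC_1L^{3/2}\eta)q_n$, and this factor tends to $1$ as $L\to\infty$, independently of $n$. In the same way, $q(t)\ge q_n/2$ on $[n,n+1]$.

\medskip\noindent\emph{Step 7. The error in the hazard.}
Let $t\in(n,n+1]$. The functional $\mathcal N_t=\cJ-S_\mu(t)\cI$ vanishes on $\varphi(t)$. By (\ref{duhamel}),
\[
\mathcal N_t\hat\varphi(t)=-\int_0^t\mathcal N_tU(t,s)R(s)\dd s.
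\]
For $t-s\le2$ we use (\ref{dual2}). For $t-s>2$, the functional $\mathcal N_tU(t,t-1)$ is bounded on $H$ and vanishes on $\varphi(t-1)$. So we may insert $\Pi_{t-1}$ to its right and use (\ref{old}). Altogether, $|\mathcal N_t\hat\varphi(t)|\le CL\eta\,\cP(t)\Sigma_n$. By (\ref{induction}),
\[
\Big|\frac{\cJ\hat\varphi(t)}{\cI\hat\varphi(t)}-S_\mu(t)\Big|=\frac{|\mathcal N_t\hat\varphi(t)|}{q(t)\cP(t)}\le CL^{5/2}\eta^2=CL^{5/2}e^{-L}.
\]
Take $L=\log(1/\eps)+3\log\log(1/\eps)$, and run the construction with $\delta/2$ in place of $\delta$. The theorem follows from (\ref{dim}).
\end{proof}

Since the estimate holds for every stimulus, it also holds for the stimuli that a network generates itself.

\begin{corollary}\label{network}
Consider $K$ NLIF neurons with independent noises, all reset at time $0$. Suppose that the stimulus of each neuron at time $t$ is a Borel function of $t$ and of the spikes of the network before $t$, with values in $[\mu_-,\mu_+]$. Replace every neuron by the model of Theorem \ref{upper}. Then the laws of the two spike records on $[0,t]$ are within $Kt\eps$ in total variation. For a single neuron and any $\mu\in\cM$, the two ISI laws are within $C\eps$.
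\end{corollary}

\begin{proof}
Between consecutive spikes of the network, all stimuli are determined by the record so far. By the Markov property and induction on the spikes, the potentials are independent given the record. Each has the law of the diffusion conditioned on survival since its last reset, under the stimulus it has received. The conditional intensity of each neuron is therefore $S_\mu(a)$, evaluated at its age and along that stimulus.

All intensities are bounded, so both records can be built by thinning the same Poisson measures. While the records agree, corresponding intensities differ by at most $\eps$. A first disagreement thus occurs at rate at most $K\eps$. For one interval of one neuron, the same coupling gives the bound $\eps\,\E T$. Finally, $\E T\le C$ by comparison with $\mu\equiv\mu_-$.
\end{proof}

\subsection{What a finite escape rate model must miss}

The converse concerns every model of the form (\ref{escape}), however it is constructed. We exhibit two stimuli that leave the model in the same state at age $1$, but after which the NLIF neuron fires differently.

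\begin{theorem}\label{lower}
Let $\delta>0$ and let $N$ be sufficiently large. For every escape rate model with $N$ variables:
\begin{enumerate}
\item[(a)] there is a $C^\infty$ stimulus $\mu\in\cM$ with $\|\hat S_\mu-S_\mu\|_{L^\infty(1,2)}\ge\exp(-(\pi+\delta)\sqrt N)$;
\item[(b)] there is a $C^\infty$ stimulus $\mu\in\cM$ for which the total variation distance between the ISI laws is at least $\exp(-(\sqrt3\,\pi+\delta)\sqrt N)$.
\end{enumerate}
For each fixed $k\ge1$ and large $N$, both statements also hold with stimuli whose derivatives of orders $1,\dots,k$ are bounded by $1$, if the lower bounds are replaced by $\exp(-C_k\sqrt N)$.
\end{theorem}

\begin{remark}
Idle variables can be added to any model, so no finite model is exact. Theorems \ref{upper} and \ref{lower}(a) together prove (\ref{main}). Corollary \ref{network} and Theorem \ref{lower}(b) give
\[
\Big(\frac1{3\pi^2}-o(1)\Big)\log^2\frac1\eps\le N_{\rm ISI}(\eps)\le\Big(\frac1{\pi^2}+o(1)\Big)\log^2\frac1\eps.
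\]
By the last statement of the theorem, the order $\log^2(1/\eps)$ persists when any fixed number of derivatives of the stimulus are bounded.
\end{remark}

\begin{proof}
Let $p=\infty$ in case (a) and $p=1$ in case (b), and put $\beta=\frac12+\frac1p$. We work with a small auxiliary parameter, again called $\delta$, and a large parameter $L$. Constants may depend on $\delta$, but not on $L$ or on the model. Put $\tau_0=e^{-\delta L}$.

\medskip\noindent\emph{Step 1. A space of perturbations.}
For the integers $j\ge1$ with $\beta(j+1)\delta<1$, put
\[
J_j=[j\delta L,(j+1)\delta L],\qquad \varpi_j=\big(1-\beta(j+1)\delta\big)L/\pi.
\]
Let $I_j$ be $J_j$ shortened by $\delta^2L$ at each end. Take the Dirichlet sine modes of $I_j$ with frequency at most $\varpi_j$, extend them by zero, and convolve them with a standard mollifier of width $L^{-2}$. Let $\mathcal X_j$ be their span, and let $\mathcal X=\bigoplus_j\mathcal X_j$.

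The convolution changes a combination of these modes by at most $1/(\pi L)$ times its $L^2$ norm. It is therefore injective, and for $\xi_j\in\mathcal X_j$,
\begin{equation}\label{bern}
\|\xi_j'\|_{L^2}\le(\varpi_j+1)\|\xi_j\|_{L^2},\qquad \|\xi_j^{(n)}\|_{L^\infty}\le C_nL^{2n+1}\|\xi_j\|_{L^2}.
\end{equation}
Comparison with the integral $\pi^{-2}\int_0^{L/\beta}(L-\beta x)\dd x$ gives, for large $L$,
\begin{equation}\label{dimX}
\dim\mathcal X=\sum_j\Big\lfloor\frac{|I_j|\varpi_j}\pi\Big\rfloor\ge(1-C_0\delta)\frac{L^2}{2\beta\pi^2},
\end{equation}
where $C_0$ is an absolute constant. We choose $L$ so that the right side equals $N+2$.

Let $u_0$ be the midpoint of the range of $u$. For $\xi\in\mathcal X$ put $b(\tau)=\tau\,\xi(-\log\tau)$ and
\[
u^\pm(1-\tau)=u_0\pm e^\tau b'(\tau)\quad(0<\tau<\tau_0),\qquad u^\pm=u_0\ \text{ elsewhere}.
\]
We restrict $\xi$ to the sphere $\|\xi\|_{L^\infty}+\|\xi'\|_{L^\infty}=\rho$. The inputs are smooth and $|u^\pm-u_0|\le2\rho$. They are admissible for $\rho\le\rho_0$, where $\rho_0$ is a fixed constant. For $t\ge0$ and $0<\tau\le1$,
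\begin{equation}\label{mpm}
m^\pm(1+t,1-\tau)=u_0(1-e^{-t-\tau})\pm e^{-t}b(\tau),
\end{equation}
and $b(\tau)=0$ for $\tau\ge\tau_0$.

We need one stability estimate. Suppose that two inputs differ by at most $d$, and only on $[1-\tau_0,1]$. Their functions $m(t,r)$ then differ by at most $d\min(t-r,\tau_0)$. Since $|\partial_m\cK(\tau,m)|\le C\tau^{-3/2}$, equation (\ref{volterra}) and Gronwall's lemma show that their ISI densities differ by at most $Cd\tau_0^{1/2}$ on $[0,1]$. In particular, $\cP^+(1)$ depends continuously on $\xi$.

For the constant input $u_0$ the ISI density is smooth, and its value $f_0$ at age $1$ is positive by Hopf's lemma. Therefore, on $[1-\tau_0,1]$,
\begin{equation}\label{fpm}
f^+-f^-=O(\rho\tau_0^{1/2}),\qquad f^+=f_0+O(\tau_0^{1/2}).
\end{equation}

\medskip\noindent\emph{Step 2. Two stimuli that the model confuses.}
The map $\xi\mapsto(z^+(1),\cP^+(1))$ is continuous from the sphere to $\R^{N+1}$, and $\dim\mathcal X\ge N+2$. By the Borsuk-Ulam theorem it takes the same value at two opposite points. So we may fix $\xi=\sum_j\xi_j$ with
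\[
z^+(1)=z^-(1),\qquad \cP^+(1)=\cP^-(1).
\]
The two inputs agree after age $1$, and hence $\hat S^+=\hat S^-$ there.

Let $E$ be the larger of the errors of the model on these two inputs, in the sense of (a) or (b). We claim that
\begin{equation}\label{close}
\|f^+-f^-\|_{L^p(1,2)}\le CE.
\end{equation}
In case (a), $|S^+-S^-|\le2E$ on $(1,2)$, and $f^\pm(t)=\cP^+(1)S^\pm(t)\exp(-\int_1^tS^\pm)$. In case (b), the two ISI densities of the model on $(1,2)$ are multiples of one sub-probability density. The factors are the survival probabilities of the model at age $1$, and they differ by at most $2E$. This gives (\ref{close}) in both cases.

Now subtract the two equations (\ref{volterra}) at age $1+t$. By (\ref{mpm}), their right sides agree, and so do the contributions of the ages before $1-\tau_0$. Their kernels agree at ages after $1$. Hence the function
\[
\Delta(t)=\int_0^{\tau_0}\Big(\cK(t+\tau,m^+)f^+(1-\tau)-\cK(t+\tau,m^-)f^-(1-\tau)\Big)\dd\tau,
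\]
with $m^\pm$ given by (\ref{mpm}), satisfies
\begin{equation}\label{DeltaE}
\|\Delta\|_{L^p(0,1)}\le C\|f^+-f^-\|_{L^p(1,2)}\le CE.
\end{equation}
It remains to prove that, for large $L$,
\begin{equation}\label{goal}
\|\Delta\|_{L^p(0,1)}\ge\rho\,e^{-(1+2\delta)L}.
\end{equation}

\medskip\noindent\emph{Step 3. Continuation to complex ages.}
Put $y_1=\pi-\delta^3/4$. Let $t$ be complex, with $0<|t|\le2$ and $|\arg t|\le y_1$, and put $s=t+\tau$. Then $|s|\ge c(|t|+\tau)$, so $|m^\pm|\le C|s|$. The function $\nu(s)/2s$ has no zero in $|s|<\pi$. Thus $\Delta$ extends holomorphically to this sector, and for $|m|\le C|s|$,
\[
\cK(s,m)=O(|s|^{-1/2}),\qquad \partial_m\cK(s,m)=\frac{s^{-3/2}}{2\sqrt\pi}\big(1+O(|s|)\big).
\]
Write the integrand of $\Delta$ as $(\cK^+-\cK^-)f^++\cK^-(f^+-f^-)$. By (\ref{fpm}) and $|b(\tau)|\le\rho\tau$, it equals
\[
\frac{f_0}{\sqrt\pi}\,b(\tau)\,s^{-3/2}+O\big(\rho\tau_0^{1/2}|s|^{-1/2}\big).
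\]
In particular $|\Delta|\le C\rho$. The same estimates hold on a disc of radius $c|s|$ about $t$. By Cauchy's inequality, the $t$-derivative of the remainder is $O(\rho\tau_0^{1/2}|s|^{-3/2})$. Its integral in $\tau$ is $O(\rho\tau_0^{1/2}|t|^{-1/2})$.

Put $t=e^{-\zeta}$ and $\Theta(\zeta)=t^{1/2}\Delta'(t)$. After the change of variable $\tau=e^{-x}$, we get for $\operatorname{Re}\zeta\ge0$ and $|\operatorname{Im}\zeta|\le y_1$
\begin{equation}\label{Theta}
\Theta(\zeta)=-\frac{3f_0}{2\sqrt\pi}\int_\R\mathsf k(\zeta-x)\,\xi(x)\dd x+O(\rho e^{-\delta L/2}),\qquad
\mathsf k(\zeta)=\frac{e^{-\zeta/2}}{(1+e^{-\zeta})^{5/2}}.
\end{equation}
For $|\operatorname{Im}\zeta|\le y_1$ we have $|\mathsf k(\zeta)|\le Ce^{-|\operatorname{Re}\zeta|/2}$. Hence $|\Theta|\le C\rho$.

On the real axis the remainder in (\ref{Theta}) may be much larger than the linear term. We shall compare them instead on the line $\operatorname{Im}\zeta=y_0:=\pi-\delta^2$, where the convolution loses very little.

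\medskip\noindent\emph{Step 4. Smallness propagates to this line.}
Suppose that (\ref{goal}) fails. For $t=e^{-x}\le1$, consider the function $r\mapsto\Delta(tr)/\rho$ on $[1/2,1]$. Its $L^p$ norm is at most $e^{x/p-(1+2\delta)L}$. Each of its derivatives is bounded independently of $t$ and $L$, by Cauchy's inequality. By the Gagliardo-Nirenberg inequality, its first derivative is then at most $C_\theta$ times the power $\theta$ of its $L^p$ norm, for any $\theta<1$. Take $\theta=(1+\delta)/(1+2\delta)$ and put $L'=(1+\delta)L$. We obtain
\[
|\Theta(x)|\le C\rho\,e^{\beta x-L'},\qquad x\ge0.
\]
On the rectangle $0\le x\le L'/\beta$, $0\le y\le y_1$, it follows that
\[
\log\frac{|\Theta(x+iy)|}{C\rho}\le(\beta x-L')\Big(1-\frac y{y_1}\Big)+2L'e^{-x/3}\cos\frac y3.
\]
Indeed, the left side is subharmonic, the right side is harmonic, and the inequality holds on the bottom side. On the other three sides the right side is nonnegative.

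For $x\in J_j$ the last term is bounded, and $L'-\beta x\ge\pi\varpi_j+\delta L$. Also $1-y_0/y_1\ge\delta^2(1-\delta/4)/\pi$ and $(1-\delta/4)(\pi\varpi_j+\delta L)\ge\pi\varpi_j+\delta L/2$. Therefore
\begin{equation}\label{small}
|\Theta(x+iy_0)|\le C\rho\,\epsilon_j\quad(x\in J_j),\qquad \epsilon_j:=\exp\Big(-\delta^2\varpi_j-\frac{\delta^3L}{2\pi}\Big).
\end{equation}

Note that $\epsilon_j\ge e^{-\delta^2L/2}$, so the remainder in (\ref{Theta}) is $O(\rho\epsilon_j)$. Put $\mathsf k_0=\mathsf k(\cdot+iy_0)$. Because of the gaps between the supports, the terms $\mathsf k_0*\xi_i$ with $i\ne j$ are $O(\rho e^{-\delta^2L/2})$ on $J_j$. The $L^2$ norm of $\mathsf k_0*\xi_j$ outside $J_j$ obeys the same bound. So (\ref{Theta}) and (\ref{small}) give
\begin{equation}\label{up}
\|\mathsf k_0*\xi_j\|_{L^2(\R)}\le C\rho L^{1/2}\epsilon_j.
\end{equation}

\medskip\noindent\emph{Step 5. The contradiction.}
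The Fourier transform $\hat{\mathsf k}(\varpi)=\int\mathsf k(x)e^{-i\varpi x}\dd x$ is Euler's Beta integral $B(\frac12+i\varpi,2-i\varpi)$. Hence
\[
|\hat{\mathsf k}(\varpi)|^2=\frac{16\pi}9\,\frac{\varpi(1+\varpi^2)}{\sinh\pi\varpi\,\cosh\pi\varpi}\ge ce^{-2\pi|\varpi|}.
\]
The transform of $\mathsf k_0$ is $e^{-y_0\varpi}\hat{\mathsf k}(\varpi)$. Its modulus is at least $ce^{-\delta^2|\varpi|}$ for $\varpi\le0$. Since $\xi_j$ is real, $|\hat\xi_j|$ is even. Plancherel's identity, Jensen's inequality and (\ref{bern}) give
\[
\|\mathsf k_0*\xi_j\|_{L^2}^2\ge c\int_\R e^{-2\delta^2|\varpi|}|\hat\xi_j|^2\dd\varpi\ge c\,e^{-2\delta^2\varpi_j}\|\xi_j\|_{L^2}^2.
\]
By (\ref{up}), $\|\xi_j\|_{L^2}\le C\rho L^{1/2}e^{-\delta^3L/2\pi}$ for every $j$. But (\ref{bern}) gives $\rho\le CL^3\max_j\|\xi_j\|_{L^2}$. This is impossible for large $L$, so (\ref{goal}) holds, uniformly in $0<\rho\le\rho_0$.

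From (\ref{dimX}), (\ref{DeltaE}) and (\ref{goal}),
\[
E\ge c\rho\,e^{-(1+2\delta)L},\qquad L=\pi\sqrt{\frac{2\beta(N+2)}{1-C_0\delta}}.
\]
Take $\rho=\rho_0$. We have $2\beta=1$ in case (a) and $2\beta=3$ in case (b), and $\delta$ is arbitrarily small. This proves (a) and (b).

Finally, $\tau\ge e^{-2L}$ on the support of $b$. By (\ref{bern}), the derivatives of $u^\pm$ of orders $1,\dots,k$ are at most $C_k\rho L^{2k+4}e^{2kL}$. The choice $\rho=e^{-(2k+1)L}$ proves the last statement.
\end{proof}

\begin{remark}
The two stimuli are equal and constant from shortly before age $1$ onward. So the lower bounds are unchanged if the link $\Psi$ may also read derivatives of the stimulus at the current age.
\end{remark}

\section{Conclusions}

Are diffusive noise and escape noise two expressions of the same thing? For a constant stimulus, the transforms of \cite{DHT} show that the age carries all the information needed. For bounded time-dependent stimuli, no finite set of variables of the form (\ref{escape}) does. The threshold makes the density of potentials record the recent stimulus on every short time scale. The two proofs count this information in the same way. To reach accuracy $e^{-L}$, the time scale $e^{-x}$ requires $(L-x/2)/\pi^2$ variables per unit of $x$, for $0<x<2L$. The total is $L^2/\pi^2$. On these scales the potential behaves like a Brownian motion, which is why the parameters of the neuron disappear from the constant.

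The cost grows only as the square of the number of correct digits. The model (\ref{model}) attains it with the same equations for every stimulus in the range, and so it applies to the interconnected neurons of Corollary \ref{network}.

Our results are asymptotic. The accuracy at which (\ref{main}) becomes a good estimate depends on the parameters, and we have not quantified it, in particular for weak noise. For the total variation of the ISI law we have found the constant only within a factor of three. For stimuli with bounded derivatives we have found only the order. Networks with instantaneous synaptic jumps have unbounded inputs and are not covered. Colored noise, for which the threshold produces a different singularity, also remains open.

\begin{thebibliography}{99}

\bibitem{BBHS} P. Benner, T. Breiten, C. Hartmann and B. Schmidt. Model reduction of controlled Fokker-Planck and Liouville-von Neumann equations. arXiv:1706.09882.

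\bibitem{BCFA} N. Brunel, F. S. Chance, N. Fourcaud and L. F. Abbott. Effects of synaptic noise and filtering on the frequency response of spiking neurons. \emph{Phys. Rev. Lett.}, 86:2186--2189, 2001.

\bibitem{BNR} A. Buonocore, A. G. Nobile and L. M. Ricciardi. A new integral equation for the evaluation of first-passage-time probability densities. \emph{Adv. Appl. Probab.}, 19:784--800, 1987.

\bibitem{CG} A. V. Chizhov and L. J. Graham. Population model of hippocampal pyramidal neurons, linking a refractory density approach to conductance-based neurons. \emph{Phys. Rev. E}, 75:011924, 2007.

\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{DHT} G. Dumont, J. Henry and C. O. Tarniceriu. Theoretical connections between mathematical neuronal models corresponding to different expressions of noise. \emph{J. Theoret. Biol.}, 406:31--41, 2016. arXiv:1602.03764.

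\bibitem{DHT2} G. Dumont, J. Henry and C. O. Tarniceriu. A theoretical connection between the noisy leaky integrate-and-fire and escape rate models: the non-autonomous case. arXiv:1702.01391.

\bibitem{GK} W. Gerstner and W. Kistler. \emph{Spiking Neuron Models}. Cambridge University Press, 2002.

\bibitem{Hen} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840, Springer, 1981.

\bibitem{JGW} S. Jiang, L. Greengard and S. Wang. Efficient sum-of-exponentials approximations for the heat kernel and their applications. arXiv:1308.3883.

\bibitem{MDG} M. Mattia and P. Del Giudice. Population dynamics of interacting spiking neurons. \emph{Phys. Rev. E}, 66:051917, 2002.

\bibitem{New} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{PGS} B. Pietras, N. Gallice and T. Schwalger. Low-dimensional firing-rate dynamics for populations of renewal-type spiking neurons. arXiv:2003.06038.

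\bibitem{PG} H. E. Plesser and W. Gerstner. Noise in integrate-and-fire neurons: from stochastic input to escape rates. \emph{Neural Comput.}, 12:367--384, 2000.

\bibitem{Pre} C. J. Preston. A generalization of the FKG inequalities. \emph{Comm. Math. Phys.}, 36:233--241, 1974.

\bibitem{Sch} T. Schwalger. Mapping input noise to escape noise in integrate-and-fire neurons: a level-crossing approach. arXiv:2109.07416.

\bibitem{Song} Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

\bibitem{Sta} H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.}, 190:241--306, 2003.

\bibitem{TNW} L. N. Trefethen, Y. Nakatsukasa and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. arXiv:2007.11828.

\bibitem{Wid} H. Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.}, 121:1--35, 1966.

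\end{thebibliography}

\end{document}
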